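# Exponential Instability of Large Particle Swarms at Zero Inertia: an Example in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borghi, Huang and Kim study a time-discrete, memoryless Particle Swarm Optimization (PSO) scheme with a noise floor. They bound the mean-square error of its mean-field limit for all times, and that of the $N$-particle system at one prescribed iteration. We ask how long the second bound can last. Under their hypotheses, with a small floor and a large weight parameter, it lasts for $cN$ iterations, and the consensus point stays accurate with high probability for $e^{cN}$ iterations. Our main result shows that, in high dimension, the linear horizon is nearly optimal in the worst case. In every dimension $d\ge14$ we construct one objective satisfying their assumptions on which, at zero inertia and for all admissible values of the other parameters, every sufficiently large swarm is exponentially unstable: its expected distance to the minimizer is at least $\exp(nN^{-12/d})$ at every iteration $n\ge N^{1+12/d}$. Hence no mean-field estimate in expectation holds uniformly in time under these hypotheses.

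**Keywords:** particle swarm optimization, consensus-based optimization, mean-square stability, mean-field limit, lower bounds

## 1 Introduction

This paper concerns the number of iterations for which a finite swarm inherits the stability of its mean-field limit. Particle Swarm Optimization [KE] minimizes a function $\mathcal E:\mathbb R^d\to\mathbb R$ by moving particles toward the best positions found. The regularized version in [BHK] is

$$
\begin{aligned}
X^i_{n+1}&=X^i_n+V^i_{n+1},\\
V^i_{n+1}&=(1-\gamma)V^i_n+\lambda(m_n-X^i_n)+\sigma\big(\sigma_0+|m_n-X^i_n|\big)\xi^i_n,
\end{aligned}
\qquad
m_n=\frac{\sum_jX^j_ne^{-\alpha\mathcal E(X^j_n)}}{\sum_je^{-\alpha\mathcal E(X^j_n)}}. \tag{1.1}
$$

Here $i=1,\dots,N$, the $\xi^i_n$ are independent standard Gaussian vectors, and the initial states are i.i.d. The point $m_n$ is the consensus point, $\sigma_0>0$ is the noise floor, and $1-\gamma$ is the inertia. At $\gamma=1$, (1.1) is the Euler scheme of Consensus-Based Optimization (CBO) [PTTM] with a floor.

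For Schur-stable parameters, small noise and large $\alpha$, [BHK, Theorem 1] shows that the mean-field process approaches the minimizer $x^\star$ and stays close to it forever. The particles follow their mean-field copies for $n$ steps with expected error $C(n)N^{-1/2}$ [BHK, Theorem 2]. Together these give a mean-square error bound for the empirical mean at one iteration $n_T$ [BHK, Theorem 3]. One might expect the restriction to a fixed time to be an artefact of Grönwall's lemma. We show that it can be relaxed to times of order $N$, and in general not much further.

### 1.1 Literature review

Classical stability theory for PSO freezes the attractors and studies the resulting linear recursion [CK, Po]. Already there, almost sure stability and moment stability are different notions [EJH]. The mean-field approach [GP, FKR] retains the interaction, and quantitative particle approximations on bounded time intervals are proved in [GHV].

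Estimates that are uniform in time require more structure. Those of [GHKV] for first-order dynamics and of [HHK] for second-order dynamics assume a bounded Lipschitz objective, no floor, and noise that is small in terms of $\alpha$. Others rescale the consensus point [HK], confine the particles [BEZ], or clip the consensus point [BDP]. For unclipped schemes with non-vanishing noise, [FHKM, Hg] give finite-time estimates and discuss the lack of uniform ones. We know of no earlier example in which a finite swarm has exponentially growing error on a quadratically growing objective while its mean-field limit converges.

Our construction uses two familiar ideas. Without inertia the best particle hardly moves, so the best value tends to decrease; this underlies the analysis of discrete CBO in [BHW]. On the other hand, a finite population can lose its best members by chance, again and again, as in Muller's ratchet [Mu].

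### 1.2 Our contribution

The argument has three parts.

- **A finite-particle bootstrap.** We run the bootstrap of [BHK] directly on the particles. Each step fails with probability $O(e^{-cN})$. Since moments grow at most geometrically, failures are negligible for $cN$ steps.

- **A self-similar staircase of thin wells.** We arrange wells in levels of increasing value along a logarithmic spiral. The wells are just large enough for $N$ particles to find the next one before the swarm collapses. Within a level they lead downhill. The last wells have flat bottoms, where two particles can tie. The consensus point then lies between them, both receive noise, and the swarm can lose the entire level.

- **Exponential growth.** Each move to a new well restores the spread of the swarm through the multiplicative noise. The bound on the time needed for a level is therefore independent of its size, while the sizes grow geometrically.

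The results are as follows. Theorem 1 holds for all parameters admitted in [BHK], with $\sigma_0$ small, $\alpha$ large, and an initial law that has four moments and contains $x^\star$ in its spatial support. It gives

$$\mathbf E|X^i_n-x^\star|^2\le Ce^{-cn}+\varepsilon+Ce^{Cn-cN}.$$

Theorem 2, the main result, holds for $d\ge14$, $\gamma=1$, the objective of Section 3 and all large $N$. It gives

$$\mathbf E\,\operatorname{dist}\big(x^\star,\operatorname{conv}\{X^1_n,\dots,X^N_n\}\big)\ge\exp\big(nN^{-12/d}\big)\qquad\text{for } n\ge N^{1+12/d}.$$

Thus, for $d\ge14$, the worst-case horizon of the mean-square estimate lies between $cN$ and $\lceil N^{1+12/d}\rceil$ (Corollary 1). We do not prove instability for $\gamma\ne1$ or $d<14$.

## 2 Accuracy up to linear times via a finite-particle bootstrap

We first recall the hypotheses of [BHK].

**Assumption 1.** The function $\mathcal E$ has a unique minimizer $x^\star$, and we normalize $\mathcal E(x^\star)=0$. For some positive constants:

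1. $|x-x^\star|\le C\mathcal E(x)^\nu$ on a ball around $x^\star$, and $\mathcal E>\mathcal E_\infty$ outside it;
2. $|\mathcal E(x)-\mathcal E(y)|\le C(1+|x|+|y|)|x-y|$;
3. $c|x|^2-C\le\mathcal E(x)\le C|x|^2+C$.

Set

$$A=\begin{pmatrix}1-\lambda/\gamma&1-\gamma\\-\lambda^2/\gamma^2&(1-\gamma)(1+\lambda/\gamma)\end{pmatrix},\qquad b=\binom1{1+\lambda/\gamma}.$$

For $0<\gamma<2$ and $0<\lambda<4-2\gamma$, the equation $A^\top PA-P=-I_2$ has a solution $P\succ0$. Put $\mu_0=1/\lambda_{\max}(P)$. We call $(\gamma,\lambda,\sigma)$ *admissible* if, in addition, $\sigma>0$ and

$$12\,d\sigma^2\,b^\top Pb\le\mu_0\lambda_{\min}(P). \tag{2.1}$$

This is the condition of [BHK, Proposition 1].

**Theorem 1.** *Let Assumption 1 hold and let $(\gamma,\lambda,\sigma)$ be admissible. Suppose that the initial law has a finite fourth moment and that $x^\star$ lies in the support of its position marginal. For every $\varepsilon>0$ and every sufficiently small $\sigma_0>0$, there are $\alpha_0,c,C>0$ such that, for all $\alpha\ge\alpha_0$ and all $N,n$,*

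$$\mathbf P\Big(\max_{k\le n}|m_k-x^\star|^2>\varepsilon\Big)\le2(n+1)e^{-cN},\qquad
\mathbf E|X^i_n-x^\star|^2\le Ce^{-cn}+\varepsilon+Ce^{Cn-cN}.$$

*Proof.* Let $Z^i_n=(X^i_n-x^\star,\ V^i_n+\frac\lambda\gamma(X^i_n-x^\star))$ and $|z|_P^2=z^\top(P\otimes I_d)z$. Given the past $\mathcal F_n$, the $Z^i_{n+1}$ are independent, with means $(A\otimes I_d)Z^i_n+\lambda b\otimes(m_n-x^\star)$. We have $A^\top PA\preceq(1-\mu_0)P$. As in the proof of [BHK, Proposition 1], Young's inequality and (2.1) give

$$\mathbf E\big[|Z^i_{n+1}|_P^2\mid\mathcal F_n\big]\le(1-\mu)|Z^i_n|_P^2+C_1\big(\sigma_0^2+|m_n-x^\star|^2\big),\qquad\mu=\mu_0/2. \tag{2.2}$$

Choose $\kappa>0$ with $\kappa^2\le\varepsilon$ and $B:=2C_1\kappa^2\le\mu\varepsilon\lambda_{\min}(P)$, and let $\sigma_0\le\kappa$. Let $\Omega_n$ be the event that $|m_k-x^\star|\le\kappa$ for all $0\le k\le n$.

**Step 1: Half of the particles stay bounded.** On $\Omega_n$, conditional independence gives, for $y,z\ge0$,

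$$\mathbf E\Big[\prod_i\big(y+z|Z^i_{n+1}|_P^2\big)\Bigm|\mathcal F_n\Big]\le\prod_i\big(y+zB+z(1-\mu)|Z^i_n|_P^2\big).$$

Iterating, $\mathbf E[\mathbf 1_{\Omega_{n-1}}\prod_i(1+|Z^i_n|_P^2)]\le K^N$ with $K=1+B/\mu+\mathbf E|Z^1_0|_P^2$. By Markov's inequality, the probability that $\Omega_n$ holds and more than half of the particles have $|Z^i_n|_P>eK$ is at most $e^{-N}$.

**Step 2: Laplace principle.** Choose a ball $U$ around $x^\star$ with $\sup_U\mathcal E<\inf_{|x-x^\star|\ge\kappa/2}\mathcal E$. Since $\sigma_0>0$, on $\Omega_n$ each particle with $|Z^i_n|_P\le eK$ lands in $U$ with probability at least some $\beta>0$. Decrease $\beta$ so that also $\mathbf P(X_0^i\in U)\ge\beta$.

By Chernoff's bound, except with probability $e^{-\beta N/16}$, at least $\beta N/4$ particles land in $U$. In that case

$$|m_{n+1}-x^\star|\le\frac\kappa2+\frac4\beta\sup_{|x-x^\star|\ge\kappa/2}|x-x^\star|\,e^{-\alpha(\mathcal E(x)-\sup_U\mathcal E)}\le\kappa$$

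for large $\alpha$, by quadratic growth. The same argument applies to $m_0$. Hence $\mathbf P(\Omega_n^c)\le2(n+1)e^{-cN}$.

**Step 3: Second moments.** By (2.2), $\mathbf E[|X^i_n-x^\star|^2\mathbf 1_{\Omega_{n-1}}]\le C(1-\mu)^n+\varepsilon$. The weighted average of the values $\mathcal E(X^j_n)$ is at most their plain average. Quadratic growth therefore gives $|m_n|^2\le C+\frac CN\sum_j|X^j_n|^2$. By exchangeability and induction, $\|Z^i_n\|_{L^4}\le C^{n+1}$. The Cauchy–Schwarz inequality on $\Omega_{n-1}^c$ concludes the proof. ∎

## 3 Construction of the objective

Fix $d\ge14$. We build one family of wells for each integer $L\ge L_0$, where $L_0=L_0(d)$ is large. Family $L$ will serve the swarm sizes $2^L\le N<2^{L+1}$. Its parameters are

$$M=2^L,\quad \ell=M^{1/d},\quad w=\lceil\ell^3\rceil,\quad \theta=\frac{L^{2/d}}{\ell},\quad g=M^{-10},\quad \varphi=\frac\theta w,\quad \eta=\varphi^2\sin\frac1L .$$

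### 3.1 One level

Consider the following points $(t,v)\in\mathbb Z^2$, each with a *rank* $\psi$:

- the *triangle* $1\le v\le w$, $|t|\le w-v$, with $\psi=v$;
- the *line* $v=w$, $1\le t\le11w$, with $\psi=w+t$.

The points of the line with $t>10w$ are called *flat*. Every point except $(11w,w)$ has a *successor*, namely $(t-\operatorname{sgn}t,v+1)$ if $v<w$ and $(t+1,w)$ if $v=w$. The successor has rank larger by one and lies within distance $\sqrt2$. If the pattern is translated by $(10w,w)$, the base of the new triangle runs alongside the old flat points.

Let $\mathsf S=(1+\eta)\mathsf R$, where $\mathsf R$ rotates the second and third coordinates by the angle $\varphi$. For $q=r(\cos\frac1L,\sin\frac1L,0,\dots,0)$ we have

$$|\mathsf S^jq-q|^2=r^2\Big[\big((1+\eta)^j-1\big)^2+4(1+\eta)^j\sin^2\tfrac1L\,\sin^2\tfrac{j\varphi}2\Big]. \tag{3.1}$$

Choose $r$ so that $|\mathsf Sq-q|=\sqrt{101}\,w$, and choose orthonormal vectors $e,e'$ with $\mathsf Sq-q=10we+we'$. Put $h=r/2$ and $h'=(1+\eta)h$. As $L\to\infty$ we have $r\varphi\sin\frac1L\sim\sqrt{101}\,w$. Hence

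$$5\theta\le h'-h\le5.1\,\theta,\qquad w/r\le\varphi,\qquad r\le M. \tag{3.2}$$

The level $\mathcal L_0$ consists of the *sites* $p=q+te+ve'$, with $(t,v)$ as above. Its last non-flat site is $o=\mathsf Sq$. The *core* of $p$ is the closed ball $B(p,\theta)$. Define the convex function

$$F_p(x)=h-g\psi(p)+g\chi_p\langle x-p,e\rangle+6\,(|x-p|-\theta)_+ ,$$

where $\chi_p=0$ if $p$ is flat and $\chi_p=1$ otherwise. It satisfies

$$
\begin{aligned}
&F_p\ge h-g\psi(p)-g\theta &&\text{everywhere},\\
&F_p\le h-g\psi(p)+g\theta &&\text{on the core},\\
&F_p>h+5.5\,\theta &&\text{outside }B(p,2\theta).
\end{aligned} \tag{3.3}
$$

### 3.2 The staircase

For $k\ge0$, level $k$ of family $L$ is the image of $\mathcal L_0$ under the similarity $\mathsf T_k=M^{100}\mathsf S^k$, whose ratio is $u_k=M^{100}(1+\eta)^k$. Its site $\mathsf T_kp$ carries the function $u_kF_p(\mathsf T_k^{-1}x)$. Let $F(x)$ be the infimum of $|x|$ and of these functions, over all sites, levels and families. Our objective is

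$$\mathcal E=F^2. \tag{3.4}$$

Working *in the frame of level $k$* means applying $\mathsf T_k^{-1}$ to space and dividing $F$ by $u_k$. Level $k+j$ then becomes $\mathcal L_j=\mathsf S^j\mathcal L_0$. We keep the notation $F_p$ for the function carried by any site. Let $\mathcal S$ be the union of the $\mathcal L_j$ with $-3\le j\le4$ and $k+j\ge0$.

**Lemma 1.**

1. *We have $|x|^2/9\le\mathcal E(x)\le|x|^2$ and $|\mathcal E(x)-\mathcal E(y)|\le7(|x|+|y|)|x-y|$. In particular, Assumption 1 holds with $x^\star=0$.*
2. *For $p\in\mathcal L_0$ and $|j|\le4$, the site $\mathsf S^jp$ is within $C\theta$ of $p+j(10we+we')$. Thus the sites of $\mathcal S$ are within $C\theta$ of distinct points of a planar unit lattice.*
3. *In the frame of any level, suppose that $\operatorname{dist}(x,\mathcal L_0\cup\mathcal L_1)\le w/2$ and $F(x)\le h+L^2\theta$. Then $F(x)=F_p(x)$ for a site $p\in\mathcal S$ with $|x-p|\le L^2\theta$.*

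*Proof.* Every site of $\mathcal L_0$ is within $12w$ of $q$, so $F_p(x)\ge|q|/2+5|x-q|-61w$. Now let $p$ be any site of any family. Let $\tilde q$ be the base point of its level, and let $\zeta$ be the value of $61w/r$ for its family. By scaling,

$$F_p(x)\ge(\tfrac12-\zeta)|\tilde q|+5|x-\tilde q|\ge(\tfrac12-\zeta)|x|+4|x-\tilde q|. \tag{3.5}$$

So the infimum defining $F$ is locally a finite minimum, and $|x|/3\le F(x)\le|x|$. All the functions involved are $7$-Lipschitz. This proves (1). Statement (2) follows from $\|\mathsf S^j-I\|\le C\varphi$ and $\varphi w=\theta$.

For (3), first let $x$ be within $w/2$ of $\mathcal L_0$, so that $|x-q|\le12w$. We claim that $F_p(x)\ge h+w$ unless $p\in\mathcal L_j$ with $|j|\le3$.

If $|j|\ge4$, then $|\mathsf S^jq-q|\ge(4-o(1))\sqrt{101}\,w\ge39w$. Here we use the second term of (3.1) for $|j|\le4/\varphi$ and the first term otherwise. By (3.5), $F_p(x)\ge h-6w-62w+108w$.

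If $p$ belongs to a family $L'\ne L$, then $\tilde q$ makes the angle $1/L'$ with the first axis. Put $\Delta=|1/L-1/L'|$. It is at least $1/(L(L+1))$ and at least $1/(L'(L'+1))$, whereas the ratio $w/r$ of a family is exponentially small in its index. Hence $\zeta\le\Delta$ and $|x-\tilde q|\ge\Delta|x|/2$. Then (3.5) gives $F_p(x)\ge(\frac12+\Delta)|x|\ge h+w$. This proves the claim.

The claim applies equally near $\mathcal L_1$, and in both cases $|x|\ge h+w$. So under the hypothesis of (3) the minimum is attained at some $p\in\mathcal S$. For such $p$, (3.2) gives $F_p(x)\ge h-C\theta+5|x-p|$, which proves (3). ∎

## 4 Passage to the next level via ties

From now on $\mathcal E$ is given by (3.4), $\sigma,\sigma_0,\alpha>0$, and

$$\gamma=1,\qquad0<\lambda<2,\qquad5d\sigma^2\le\lambda(2-\lambda). \tag{4.1}$$

Every admissible triple with $\gamma=1$ satisfies (4.1). Indeed, $1-\lambda$ is then an eigenvalue of $A$, so $\mu_0\le\lambda(2-\lambda)$. Also $b^\top Pb\ge\lambda_{\min}(P)$, so (2.1) gives $12d\sigma^2\le\mu_0$.

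Let $N$ be large and $L=\lfloor\log_2N\rfloor$, so that

$$L^2\le N\theta^d\le2L^2 .$$

Constants may depend on $d,\lambda,\sigma,\sigma_0,\alpha$, but not on $N$ or on the level. We work in the frame of a level $k$ of family $L$, and write $u=u_k$ and $\varsigma=\sigma_0/u$. The weights are proportional to $\exp(-\alpha u^2F^2)$, and the dynamics is

$$X^i_{n+1}-m_n=(1-\lambda)(X^i_n-m_n)+\sigma(R^i_n+\varsigma)\xi^i_n,\qquad R^i_n=|X^i_n-m_n| .$$

We call $F(X^i_n)$ the *value* of particle $i$. The *leader* is the first particle of least value, and $f_n$ is its value. When Lemma 1(3) applies to the leader, $p_n$ denotes the site it provides. Finally, $Q_n(D)=\#\{i:R^i_n\ge D\}$.

### 4.1 One-step estimates

**Lemma 2.** *Condition on $\mathcal F_n$. Let $R=R^i_n$ and let $\phi$ be the density of $X^i_{n+1}-m_n$. There are $\vartheta<1$ and $c_1>0$ such that:*

1. *$\phi(y)\le C(R+|y|)^{-d}$;*
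2. *$\phi(y)\ge c_KR^{-d}$ whenever $|y|+\varsigma\le KR$;*
3. *$\|X^i_{n+1}-m_n\|_{L^{4d}}\le\vartheta(R+\varsigma)$;*
4. *if $R\ge D$, the particle avoids any given ball of radius $3D$ with probability at least $2c_1$.*

*Proof.* The law is Gaussian. Its mean has norm at most $R$, and its standard deviation is $s=\sigma(R+\varsigma)$. This gives (2), and it gives (4) by looking at one coordinate. For (1), use $\phi\le Cs^{-d}$ if $|y|\le2R$, and $\phi(y)\le Cs^{-d}e^{-|y|^2/8s^2}\le C|y|^{-d}$ otherwise.

For a Brownian motion $W$, Itô's formula and Hölder's inequality give $\frac d{dt}\|y+W_t\|_{L^{4d}}^2\le5d-2$. So (3) holds with $\vartheta^2=(1-\lambda)^2+(5d-2)\sigma^2<1$. ∎

A ball of radius $D\ge1$ contains at most $CD^2$ sites of $\mathcal S$. By Lemma 2(1), for $\theta'\le1/10$,

$$\mathbf P\big(\text{a particle lands within }\theta'\text{ of some }p\in\mathcal S\text{ with }|p-m_n|\ge D\bigm|\mathcal F_n\big)\le CN\theta'^{\,d}D^{2-d}. \tag{4.2}$$

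Again by Lemma 2(1), we can fix $a\in(0,1/20)$ with the following property. A particle lands with probability at most $1/4$ in any given ball of radius $3a$ whose centre is at distance at least $1/2$ from $m_n$.

A configuration is a *starting state* for the level if:

- $f\le h$;
- the leader is within $3\theta$ of $m$, and within $L^2\theta$ of a flat site of $\mathcal L_0$ at distance at most $\ell$ from $o$;
- $Q(a)\ge N/2$ and $\max_iR^i\le\ell^2$.

The rest of this section proves the following statement.

**Proposition 1** (Passage). *From any starting state, with probability at least $1-L^C\ell^{5-d}$, the swarm reaches a starting state for the next level within $T\le L^C\ell^3$ steps, and meanwhile all particles stay in $B(q,Cw)$.*

### 4.2 The pathwise picture

Start the clock at the starting state, and put $\hat f_n=f_n-nM^{-20}$. We distinguish three kinds of times:

- $n$ is a *return time* if $p_n\in\mathcal L_0$ is not flat and $\hat f_n\le h-2gw$;
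- $n$ is a *visit* if $p_n\in\mathcal L_0$ and $n$ is not a return time;
- $n$ is a *climbing time* if $p_n\in\mathcal L_1$.

The step from $n$ to $n+1$ is *productive* if a particle lands in the core of the successor of $p_n$.

Let $K_1,K_2$ be fixed powers of $L$, to be chosen in Lemma 6. The step from $n$ to $n+1$ *fails* if one of the following occurs. Each condition is tested only if the earlier ones did not occur.

- **(F1)** $|\xi^i_n|>L$ for some $i$.
- **(F2)** At time $n+1$, two particles that are not in the same flat core have values at most $h+L^2\theta$ which differ by at most $u^{-3/2}$.
- **(F3)** A particle lands within $L^2\theta$ of a site $p\in\mathcal S$ with $|p-m_n|\ge\ell/2$.
- **(F4)** $\max_iR^i_{n+1}>\ell^{5/2}$; or $n\ge L^2$ and $\max_iR^i_{n+1}>\ell^2$.
- **(F5)** $p_{n+1}\ne p_n$ and $Q_{n+1}(2a)<N/2$; or, for some $D=2^ja\le\ell$ with $j\ge0$, we have $Q_n(D)\ge\sqrt N$ and $Q_{n+1}(2D)<c_1Q_n(D)$.
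- **(F6)** The site has not changed in the last $L^2$ steps.
- **(F7)** None of the last $K_1$ steps was productive.
- **(F8)** The number of visits exceeds $K_2$.

The passage *stops* at the first failure, or when $p_n$ is a flat site of $\mathcal L_1$.

**Lemma 3.** *As long as no failure occurs, the following hold.*

1. *The site $p_n$ is defined and belongs to $\mathcal L_0\cup\mathcal L_1$. The leader is within $3\theta$ of $m_n$. Both $p_n$ and $m_n$ move by at most $\ell$ per step. If $p_n$ is not flat, then $\hat f_{n+1}\le\hat f_n$.*
2. *All visits take place within $w/10$ of $o$. A run of return times is followed by a visit at a flat site.*
3. *The passage stops within $T=CK_1K_2w$ steps, in a starting state for the next level.*

*Proof.* We argue by induction on $n\le T$. Note that $TM^{-20}=o(g\theta)$.

**Step 1: A single step.** By (F1) and (F4), all particles land within $CL\ell^{5/2}<w/2$ of $p_n$.

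Suppose that $n\ge1$ and the leader is not in a flat core. By (F2), every other particle has relative weight at most $e^{-\alpha\sqrt u}$. The leader therefore moves by at most $CL(Nwe^{-\alpha\sqrt u}+\varsigma)$, and $\hat f_{n+1}\le\hat f_n$.

If the leader is in a flat core, the same weight bound applies to all particles outside that core, so the leader is within $3\theta$ of $m_n$. If this core belongs to $\mathcal L_0$, or if $n=0$, it follows that $f_{n+1}\le h+CL\theta$.

In all cases $f_{n+1}\le h+L^2\theta/2$. So Lemma 1(3) defines $p_{n+1}\in\mathcal S$, and (F2) and (F3) bound the displacements by $\ell$.

By (3.3), a productive step from a non-flat site decreases $\hat f$ by at least $g/2$. If it starts at a climbing time, it also leaves $\hat f\le h'-g/2$. Moreover,

$$\psi(p_n)\ge\frac{2(h'-\hat f_n)}{3g}\qquad\text{at climbing times.} \tag{4.3}$$

**Step 2: Runs of return times.** At a return time, (3.3) gives $\psi(p_n)\ge2w-1$. So only sites of $\mathcal L_0\cup\mathcal L_1$ are within reach, and those of $\mathcal L_1$ have too large a value. The next time is thus a return time, or a visit at a flat site within $\ell$ of $o$. Since $\hat f\ge h-13gw$ during the run, (F7) limits its length to $CK_1w$.

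**Step 3: Runs of climbing times.** By Step 2, such a run follows a visit. During its first $6\ell K_1$ steps the site moves by $o(w)$, so only $\mathcal L_0\cup\mathcal L_1$ is within reach.

After $jK_1$ steps of the run, (F7) and (4.3) give $\psi(p_n)\ge j/3$. A site of $\mathcal L_1$ of rank $\psi$ has distance at least $\min(\psi,w)-1$ from all lower levels. So after $6\ell K_1$ steps the lower levels are out of reach, while the higher levels have too large a value. The run then ends within $CK_1w$ steps at a flat site of $\mathcal L_1$ within $\ell$ of $\mathsf So$, with $f\le h'$.

**Step 4: Conclusion.** Each visit is within $\ell$ of $o$ or within $7\ell^2K_1$ of the previous visit. Since $7\ell^2K_1K_2=o(w)$, (F8) gives (2). In particular, all sites met have successors. The bound on the duration follows from Steps 2 and 3.

A complete passage takes at least $9w/\ell>L^2$ steps, and its last step changes the site. So (F4) and (F5) supply the remaining properties of a starting state in the next frame. ∎

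### 4.3 Probability of failure

**Lemma 4.** *For each $n$, the probability that the passage is running at time $n$ and the next step fails through one of (F1)–(F6) is at most $L^C\ell^{2-d}$.*

*Proof.* **(F1) and (F3).** Use the Gaussian tail bound and (4.2).

**(F2).** The values on two different flat cores differ by at least $g/2$. So one of the two particles is outside all flat cores. Condition on the value $y$ of the other.

Outside the flat cores, each $F_p$ has gradient of norm at least $g$ almost everywhere. By convexity, on a line parallel to the $j$-th axis, the set where $|\partial_jF_p|\ge g/\sqrt d$ and $|F_p-y|\le u^{-3/2}$ has length at most $Cu^{-3/2}/g$. Each coordinate of the particle has standard deviation at least $\sigma\sigma_0/u$. Summing over axes, sites and pairs bounds the probability by $CN^2w^2u^{-1/2}/g\le N^{-2}$.

**(F4).** On the event that no failure has been detected so far, $R^i_{n+1}\le|X^i_{n+1}-m_n|+\ell$. By Lemma 2(3), the $L^{4d}$ norm of $R^i_n$ on this event is at most $\vartheta^n\ell^2+C\ell$. Markov's inequality and a union bound give the probability $CN\ell^{-2d}\le C/N$.

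**(F5).** Fix a particle $j$, a candidate for the new leader, and condition on its new position. If the site changes, the new leader is at distance at least $1/2$ from $m_n$. By the choice of $a$ and Chernoff's bound, at most $N/2$ particles land within $3a$ of such a position, except with probability $e^{-cN}$.

Likewise, by Lemma 2(4), at least $c_1Q_n(D)$ particles land at distance at least $3D$ from particle $j$, except with probability $e^{-c\sqrt N}$. Now sum over $j$ and $D$, and recall that $m_{n+1}$ is within $3\theta$ of the leader.

**(F6).** Start at time $0$ or at a time when the site has just changed, and call the site $p$. At least $N/2$ particles have $R^i\ge a$. Call each of them *fresh* until it first lands in $B(p,3)$. While the site remains $p$, the consensus point stays within $2L^2\theta$ of $p$, and fresh particles have $R^i\ge a$.

By Lemma 2(3), the expected distance of a fresh particle contracts by the factor $(1+\vartheta)/2$ per step. So the probability that the site is unchanged and some particle is still fresh after $L^2$ steps is at most $e^{-cL^2}$.

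By Lemma 2(1) and (2), the density of a fresh particle varies by a bounded factor on $B(p,3)$. Given that it lands there, it therefore hits the core of the successor of $p$ with probability at least $c\theta^d$. Such a hit changes the site, by (3.3). By conditional independence,

$$\mathbf 1\{\text{no fresh particle has hit that core}\}\,(1-c\theta^d)^{-\#\{\text{landings of fresh particles}\}},$$

stopped when the site changes or the passage stops, is a supermartingale. Hence $N/2$ landings without a hit have probability at most $(1-c\theta^d)^{N/2}\le e^{-cL^2/2}$. ∎

The next lemma supplies many particles at any polylogarithmic distance from the consensus point.

**Lemma 5.** *For each integer $J\ge0$ there is $J'$, independent of $K_1$ and $K_2$, with the following property. From any stopping time at which the passage is running, with conditional probability at least $1/2$, within $3L^2$ steps the passage either stops or reaches a time at which:*

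- *the consensus point has moved by at most $3L^5$;*
- *at least $NL^{-J'}$ particles have $L^J\le R^i\le L^{J'}$.*

*At the first such time, any given core within $4L^J$ of the consensus point is hit in the next step with probability at least $L^{-C_J}$.*

*Proof.* By (4.2), the probability that the consensus point makes a step longer than $L^3$ during these steps, without a failure, is at most

$$CL^2\cdot L^{2d+2}\cdot L^{3(2-d)}=CL^{10-d}=o(1).$$

We work on the complementary event, up to the end of the passage.

By (F6), the site changes between steps $L^2$ and $2L^2$, and then $Q(a)\ge N/2$. By (F5), $O(\log L)$ steps later we have $Q(L^J)\ge2NL^{-J''}$ for a constant $J''$.

By Lemma 2(3), from step $L^2$ on, each $R^i$ has expectation at most $CL^3$ on the event considered. So the probability that, at one of these times, more than $NL^{-J''}$ particles have $R^i>L^{J'}$ is at most $CL^{5+J''-J'}$. Take $J'=J''+J+6$.

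For the last claim, each of the $NL^{-J'}$ particles hits the core independently with probability at least $c\theta^dL^{-J'd}$, by Lemma 2(2). Recall that $N\theta^d\ge1$. ∎

**Lemma 6.** *The powers $K_1$ and $K_2$ can be chosen so that the passage fails through (F7) or (F8) with probability at most $(T+1)e^{-L^2}$.*

*Proof.* By Lemma 5 with $J=0$, each block of $3L^2+1$ steps contains a productive step or the end of the passage with conditional probability at least $L^{-C}$. For a large enough power $K_1$, (F7) thus has probability at most $e^{-L^2}$ at each time.

Now fix $D=L^J\ge K_1$ with $J\ge6$. We claim that, from any visit, with conditional probability at least $L^{-C}$, at most $7L^2$ further visits occur before the passage stops. The constant will not depend on $K_2$. Applying the claim repeatedly bounds the probability of (F8) by $e^{-L^2}$, for a large enough power $K_2$. In the proof of the claim, an earlier stop counts as a success.

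**Step 1: Reaching a flat site.** The visited site is within $w/10$ of $o$, so it has rank at least $10w$. By Lemma 5, its core is hit within $3L^2+1$ steps with probability at least $L^{-C}$. Then $\hat f\le h-2gw$. By Lemma 3(2), the first visit from that time on is at a flat site $p$.

**Step 2: A tie.** Let $z$ be the flat site $2D$ positions beyond $p$. Apply Lemma 5 again. At the resulting time $n$ we have $|z-m_n|\le3D$, and all flat sites of $\mathcal L_0$ from $z$ onward are at distance at least $D$ from $m_n$. There is also a set $\mathcal I$ of at least $NL^{-J'}$ particles with $D\le R^i_n\le L^{J'}$.

Let $\mathcal T$ be the union of the balls of radius $2\theta$ around the sites on the line of $\mathcal L_0$, and set

$$\omega(x)=\min\big\{1,\ C_2\theta^d\big(|x-z|^{-d}+|x-z|^{1-d}\big)\big\}.$$

By Lemma 2(1), we can fix $C_2$ so that, whenever the consensus point is within $\theta/5$ of $z$, a particle at $x$ lands in $\mathcal T$ with probability at most $\omega(x)$. Splitting at $|x-z|=D/2$ and using Lemma 2(1) again,

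$$\mathbf E\Big[\sum_i\omega(X^i_{n+1})\Bigm|\mathcal F_n\Big]\le CN\theta^d\big(D^{-d}\log(1/\theta)+D^{1-d}\big)=o(1). \tag{4.4}$$

For distinct $i,j\in\mathcal I$, let $G_{ij}$ be the event that $i$ lands in $B(z+\theta e/2,\theta/10)$, that $j$ lands in $B(z-\theta e/2,\theta/10)$, and that the other particles satisfy the following three conditions:

- none lands within $2\theta$ of a flat site of $\mathcal L_0$ from $z$ onward;
- the sum of $\omega$ over their new positions is at most $1/2$;
- at least $c_1|\mathcal I|$ of them land at a distance between $3D$ and $L^{J'+2}$ from $z$.

These conditions are conditionally independent of the moves of $i$ and $j$. They hold with probability $1-o(1)$, by (4.2), (4.4), Lemma 2(4) and Chernoff's bound. The events $G_{ij}$ are disjoint. By Lemma 2(2), their union has probability at least

$$c|\mathcal I|^2(\theta^dL^{-J'd})^2\ge L^{-C}.$$

On $G_{ij}$, the particles $i$ and $j$ have exactly the same value, and all other values are larger by at least $g/2$. Hence $|m_{n+1}-z|\le\theta/5$, and $\theta/5\le R^i_{n+1},R^j_{n+1}\le\theta$.

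**Step 3: Losing the level.** In the next step, $i$ and $j$ each avoid $\mathcal T$ with probability at least $c$, by Lemma 2(2). All the other particles avoid $\mathcal T$ with probability at least $1/2$.

Let $z'$ be the site of $\mathcal L_1$ nearest to $z+De'$. It has rank $D$. Conditioning on the avoidance of $\mathcal T$ preserves independence and can only increase the chance of hitting the core of $z'$. By the third condition in $G_{ij}$ and Lemma 2(2), that chance is at least $L^{-C}$.

Suppose that $\mathcal T$ is avoided and this core is hit. By (3.2) and (3.3), $n+2$ is then a climbing time with $\hat f_{n+2}\le h'-gD/2$.

**Step 4: No return.** After $sK_1$ further steps of this run, (F7) and (4.3) show that the rank is at least $(D+s)/3$. As in Lemma 3, the run can end in $\mathcal L_0$ only while $s\le6\ell$. Since the least value is now below $h'$, this requires a particle to land in $\mathcal T$. By (4.2), that has probability at most

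$$\sum_{s\ge0}CK_1L^2(D+s)^{2-d}\le CK_1L^2D^{3-d}=o(1).$$

Steps 1–4 involve at most $7L^2$ visits, which proves the claim. ∎

*Proof of Proposition 1.* Combine Lemma 3 with Lemmas 4 and 6, summing over the $T\le L^C\ell^3$ steps. ∎

## 5 Exponential growth and the time horizon

### 5.1 Reaching the staircase

**Lemma 7.** *For any initial law and all large $N$, the swarm is in a starting state for level $0$ of family $L$ at a deterministic time $n_0\le CL$ with probability at least $\exp(-CNL^2)$. Here $C$ may depend on the initial law.*

*Proof.* We use the original coordinates. Given $x$ and $D\ge1$, the intermediate value theorem provides a unit vector $y$ with $\mathcal E(x+Dy)=\mathcal E(x-Dy)$. Fix one. Call the swarm *$(x,D)$-balanced* if the odd particles are within $M^{-104}$ of $x+Dy$ and the even ones are within $M^{-104}$ of $x-Dy$.

Suppose that $|x|,D\le M^{102}$. In a balanced state the numbers $\alpha\mathcal E(X^i)$ then differ by at most $1$, by Lemma 1(1). Each group thus has weight at least $1/(3\exp(1))$, and $D/5\le R^i\le3D$ for all $i$. By Lemma 2(2), the swarm moves into any prescribed balls of radius $M^{-104}$ within $10D$ of $x$ with probability at least $e^{-CNL}$.

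With probability at least $2^{-N}$, all particles start in a fixed ball. Because of the floor, the swarm is then $(0,1)$-balanced after one step with probability at least $e^{-CNL}$.

Let $z$ be the first flat site of level $0$, and let $D_*\le M^{102}$ be the least power of two above $|z|$. Steer the swarm through the balanced states

$$(0,1),\ (0,2),\ \dots,\ (0,D_*),\ (z,D_*),\ (z,D_*/2),\ \dots,\ (z,u_0).$$

Finally, send particle $1$ into the core of $z$. Send all the others into $B(z+u_0e'',u_0/10)$, where $e''$ is a unit vector orthogonal to $e$ and $e'$. By Lemma 1(2) and (3), the result is a starting state. We have used $O(L)$ steps. ∎

### 5.2 Lower bound on the error of the scheme

**Theorem 2.** *Let $d\ge14$. The objective (3.4) depends only on $d$ and satisfies Assumption 1 with $x^\star=0$. Let $\sigma,\sigma_0,\alpha>0$ and let (4.1) hold, as it does for every admissible triple with $\gamma=1$. Then, for every initial law, there is $N_0$ such that*

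$$\mathbf E\,\operatorname{dist}\big(x^\star,\operatorname{conv}\{X^1_n,\dots,X^N_n\}\big)\ge\exp\big(nN^{-12/d}\big)\qquad\text{for all }N\ge N_0,\ n\ge N^{1+12/d}.$$

*In particular, the bound holds for the expected error of each particle, of the empirical mean, and of the consensus point.*

*Proof.* Condition on the event of Lemma 7 and run successive passages. Let $\mathcal A_j$ be the event that the first $j$ passages succeed.

We have $\eta\ge c\ell^{-8}/L$. Since $d\ge14$, the failure probability in Proposition 1 is at most $L^C\ell^{-9}\le\eta/4$. By the strong Markov property,

$$Y_j=(1+\eta)^{j/2}\mathbf 1_{\mathcal A_j}$$

is a submartingale.

Let $\tau$ be the number of the first passage that fails or ends at a time at least $n$. Then $\tau\le n$, so $\mathbf EY_\tau\ge1$. On $\mathcal A_\tau$ we have $\tau\ge(n-n_0)/T$. On the same event, at time $n$ all particles lie in the ball $\mathsf T_{\tau-1}B(q,Cw)$. The distance of this ball from the origin is at least

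$$u_{\tau-1}r/2\ge(1+\eta)^\tau\ge Y_\tau\exp\Big(\frac{\eta(n-n_0)}{4T}\Big).$$

Now $\eta/T\ge L^{-C}N^{-11/d}$. Removing the conditioning, the expected distance is at least

$$\exp\big(nL^{-C}N^{-11/d}-CNL^2\big).$$

For $n\ge N^{1+12/d}$ we have $N\le nN^{-12/d}$. So the exponent exceeds $nN^{-12/d}$ once $N$ is large. ∎

To compare the two theorems, fix $\varepsilon$, $\sigma_0$, $\alpha$ and the initial law as in Theorem 1. Choose $n_\varepsilon$ with $Ce^{-cn_\varepsilon}\le\varepsilon$, and define the horizon

$$H_N=\inf\Big\{n\ge n_\varepsilon:\ \mathbf E\Big|\frac1N\sum_{i=1}^NX^i_n-x^\star\Big|^2>3\varepsilon\Big\}.$$

**Corollary 1.**

1. *Under the hypotheses of Theorem 1, $H_N\ge cN$ for all large $N$.*
2. *If in addition $d\ge14$, $\gamma=1$ and $\mathcal E$ is given by (3.4), then $H_N\le\lceil N^{1+12/d}\rceil$ for all large $N$. At iteration $\lceil N^{1+12/d}\rceil$ the mean-square error is at least $e^{2N}$.*
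3. *In the setting of Theorem 2, suppose that the mean-field process $\overline X_n$ has bounded second moments, as it does under [BHK, Theorem 1]. Then any estimate $\mathbf E|X^i_n-\overline X^i_n|\le C(n)N^{-1/2}$ valid for all $N$ has $C(n)\ge e^{cn}$ for all large $n$.*

*Proof.* Statement (1) follows from Theorem 1 and statement (2) from Theorem 2, in both cases by Jensen's inequality. For (3), take $N=N_0$ and use $\mathbf E|X^i_n-\overline X^i_n|\ge\exp(nN_0^{-12/d})-C$. ∎

*Remark 1 (Expectation and probability).* For parameters as in Theorem 1, the consensus point in our example is accurate with high probability for $e^{cN}$ iterations. The growth in Theorem 2 comes from rare trajectories. So the two notions of accuracy have different worst-case horizons, one polynomial and one at least exponential in $N$.

*Remark 2 (Role of the multiplicative noise).* Suppose that $\gamma=1$ and the noise coefficient in (1.1) is replaced by a constant. The differences $X^i_n-X^j_n$ then follow an autonomous stable recursion. For square-integrable initial data, the empirical mean has increments bounded in $L^2$, so its mean-square error is $O(n^2)$ for every objective. Exponential instability therefore requires the term $\sigma|m_n-X^i_n|$.

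*Remark 3 (Scope).* Zero inertia is essential to Lemma 3(1), where the leader keeps its position. The restriction $d\ge14$ makes the failure probability of a passage smaller than its relative gain $\eta$. We have not optimized this threshold, the exponent $12/d$, or $N_0$.
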